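# Finding All Coherent Clusters in Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of variables in a causal graph is coherent if each of its parents has a directed path through the set to each of its children. Coherence underlies the published conditions for clustering variables without changing which causal effects are identifiable. Detection algorithms, however, have been available only for two special cases, transit clusters and conduits. We determine the complexity of the general case. A graph with $n$ vertices and maximum in-degree $\Delta$ has at most $2^\Delta n$ maximal coherent clusters, and a sound and complete algorithm finds a list containing all of them in $2^\Delta n^{O(1)}$ time. For bounded $\Delta$, all coherent clusters can be enumerated with polynomial delay. Without a degree bound, deciding whether a given set of variables contains any non-singleton coherent cluster is NP-complete, and the base 2 is optimal under the strong exponential time hypothesis.

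## 1. Introduction

Replacing a group of variables by one vertex makes a causal graph easier to use, but it can destroy the identifiability of a causal effect. An effect that is identifiable after an acyclic clustering was also identifiable before it (Anand et al., 2023). The converse requires conditions on the cluster. For a large graph, one also needs an algorithm that locates the clusters satisfying them.

Tikka et al. (2023) introduced *transit clusters* and enumerated them with polynomial delay. Nykänen et al. (2026) extended the identifiability results to *coherent* clusters, for which they gave three sufficient conditions for identification invariance. Tabell et al. (2026) considered coherence by itself too weak a basis for efficient search. They defined a subclass, *conduits*, and found all conduits of a graph with $n$ vertices and $m$ edges in $O(n^5m)$ time.

Related groupings have been studied for scientific workflows. Biton et al. (2009) preserve reachability between designated vertices. Sun et al. (2009) require every vertex of a group that receives outside input to reach every vertex that sends output, which is stronger than coherence. They show that splitting a group into the fewest such parts is NP-hard, and they compute locally optimal splits in polynomial time.

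These works leave open what is lost by searching only a subclass. The loss can be total: we exhibit graphs of in-degree two where all unprotected variables form one coherent cluster, yet no two or more of them form a conduit or a transit cluster. We therefore ask: *how many maximal coherent clusters can a causal graph have, and how hard is it to find them?*

The answer is governed by the in-degree. We show that coherent clusters sharing an *anchor* are closed under unions, and that every coherent cluster with a child has an anchor among the parents of that child. In particular, a discrete Bayesian network has no more maximal coherent clusters than its conditional probability tables have rows. We turn this into an algorithm, which takes $O(n^2m)$ time for bounded in-degree, and extend it to cover every cluster satisfying one of the three invariance conditions. Finally, we prove that the exponential dependence on the in-degree is optimal under a standard hypothesis.

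## 2. Notation and Definitions

We follow the notation of Tabell et al. (2026). A causal graph is a DAG $\mathcal G=(\mathbf V\cup\mathbf U,\mathbf E)$ with observed vertices $\mathbf V$ and unobserved vertices $\mathbf U$. Each unobserved vertex has no parents and exactly two children, and is viewed as a bidirected edge between them. The sets $\mathrm{Pa}(\mathbf A)$, $\mathrm{Ch}(\mathbf A)$, $\mathrm{An}(\mathbf A)$ and $\mathrm{De}(\mathbf A)$ consist of $\mathbf A$ together with its parents, children, ancestors and descendants, respectively. An asterisk removes $\mathbf A$ itself. A set of observed vertices is *c-connected* if the bidirected edges between its members connect it. The maximal c-connected sets are the *c-components*.

We write $n=|\mathbf V\cup\mathbf U|$ and $m=\max\{|\mathbf E|,n\}$. The in-degree $\Delta$ is the largest number of observed parents of a vertex. A *restriction set* $\mathbf R\subseteq\mathbf V$ lists the variables that may be clustered, and the other variables are protected.

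A *cluster* is a non-empty set $\mathbf T\subseteq\mathbf V$. Its *children* are the vertices of $\mathrm{Ch}^*(\mathbf T)$. Its *parents* are the observed vertices outside $\mathbf T$ with a child in $\mathbf T$, together with the unobserved vertices with exactly one child in $\mathbf T$. We repeatedly use the following consequence of these definitions.

> **(∗)** Let $\mathbf T\subseteq\mathbf M\subseteq\mathbf V$. A parent of $\mathbf M$ with a child in $\mathbf T$ is a parent of $\mathbf T$. A child of $\mathbf M$ with a parent in $\mathbf T$ is a child of $\mathbf T$.

A vertex $A$ *reaches* $B$ *within* $\mathbf M$ if there is a directed path from $A$ to $B$ that has at least one edge and whose intermediate vertices lie in $\mathbf M$. If the path has at least one intermediate vertex, it is a *passage through* $\mathbf M$. A vertex reaches a set, or is reached from a set, if this holds for some member of the set.

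**Definition 1 (Coherence; Nykänen et al., 2026).** A *conflict* of $\mathbf T$ is a pair $(P,C)$ of a parent and a child of $\mathbf T$ with no passage through $\mathbf T$ from $P$ to $C$. A cluster is *coherent* if it has no conflict.

A coherent cluster in $\mathbf R$ is *maximal* if no other coherent cluster in $\mathbf R$ contains it. A cluster is *plain* if all its parents are observed.

*Clustering* $\mathbf T$ replaces it by one vertex $T$ with the parents and children of $\mathbf T$, and deletes the unobserved vertices with both children in $\mathbf T$. For coherent $\mathbf T$, the resulting graph $\mathcal G'$ is acyclic (Nykänen et al., 2026, Lemma 15). The cluster is *universally identification invariant* if, for all disjoint $\mathbf X,\mathbf Y\subseteq\mathbf V\setminus\mathbf T$, the effect $p(\mathbf y\mid\mathrm{do}(\mathbf x))$ is identifiable from the positive observed distribution either in both $\mathcal G$ and $\mathcal G'$ or in neither.

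The two known detectable classes are as follows.

- A *conduit* is a coherent cluster that equals the observed part of $\mathrm{De}(\mathbf Z)\cap\mathrm{An}(\mathbf W)$, $\mathrm{De}(\mathbf Z)$ or $\mathrm{An}(\mathbf W)$. Here $\mathbf Z$ and $\mathbf W$ arise from singletons by some number of the steps $\mathbf Z\mapsto\mathbf Z\cup\mathrm{Ch}^*(\mathrm{Pa}^*(\mathbf Z))$ and $\mathbf W\mapsto\mathbf W\cup\mathrm{Pa}^*(\mathrm{Ch}^*(\mathbf W))$.
- Of *transit clusters* we need only three properties. They are coherent, all their *receivers* (members with an outside parent) have the same outside parents, and all their *emitters* (members with an outside child) have the same outside children.

## 3. Anchored Clusters

Overlapping coherent clusters need not have a coherent union. Take the path $Q\to T_1\to T_2\to T_3\to C$ with the additional edges $T_1\to C'$ and $P\to T_3$. Both $\{T_1,T_2\}$ and $\{T_2,T_3\}$ are coherent, but their union has the conflict $(P,C')$. A search that meets this conflict must discard either $T_1$ or $T_3$, and branching on every conflict takes exponential time. An anchor is a piece of information that settles all these choices at once.

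### 3.1 Definition

**Definition 2 (Anchor).** A set $\mathbf H\subseteq\mathbf T$ is an *in-anchor* of $\mathbf T$ if every parent of $\mathbf T$ reaches $\mathbf H$ within $\mathbf T$. It is an *out-anchor* if every child of $\mathbf T$ is reached from $\mathbf H$ within $\mathbf T$.

**Lemma 3.** *Let $\mathbf T$ be coherent. For each child $C$ of $\mathbf T$, the set $\mathrm{Pa}^*(C)\cap\mathbf T$ is an in-anchor. For each parent $P$ of $\mathbf T$, the set $\mathrm{Ch}^*(P)\cap\mathbf T$ is an out-anchor. If $\mathbf T$ has no children, $\emptyset$ is an out-anchor, and if it has no parents, $\emptyset$ is an in-anchor.*

*Proof.* The last intermediate vertex of a passage to $C$ is a parent of $C$. The first intermediate vertex of a passage from $P$ is a child of $P$. The remaining claims are vacuous. ∎

**Theorem 4.** *If two coherent clusters have a common in-anchor $\mathbf H$, then their union is coherent and has $\mathbf H$ as an in-anchor. The same holds for out-anchors.*

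Thus it suffices to count the anchors supplied by Lemma 3. Let
$$\kappa=1+\sum_{V\in\mathbf V}\left(2^{|\mathrm{Pa}^*(V)\cap\mathbf R|}-1\right)\le 2^\Delta n .$$

**Corollary 5.** *There are at most $\kappa$ maximal coherent clusters in $\mathbf R$. For every $\Delta\ge1$, there are arbitrarily large graphs of in-degree $\Delta$ with $\Omega(2^\Delta n/\Delta^2)$ of them.*

Both results are proved in Appendix A. If every variable has at least two states, the probability table of a variable with $d$ parents has at least $2^d$ rows. This gives the statement about Bayesian networks in the introduction.

### 3.2 Algorithm for Detecting Coherent Clusters

**Algorithm 1.** The input is a causal graph and a restriction set. The output is a list of coherent clusters.

```
 1  function Trim(G, R, H, type)
 2      M ← R
 3      while M has a conflict (P, C) do
 4          if type = in  then dropChild ← (P reaches H within M)
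 5          if type = out then dropChild ← (H does not reach C within M)
 6          if dropChild then M ← M \ Pa*(C)
 7          else              M ← M \ Ch*(P)
 8      return M

 9  function FindCoherent(G, R)
10      L ← [ Trim(G, R, ∅, out) ]
11      for all C ∈ V and all non-empty H ⊆ Pa*(C) ∩ R do
12          append Trim(G, R, H, in) to L
13      return the non-empty members of L
```

Trim starts from the whole restriction set and removes conflicts in any order. Lines 4 and 5 use the anchor to decide which side of a conflict to give up. Line 6 makes $C$ cease to be a child, and line 7 makes $P$ cease to be a parent. No decision is ever revised. Lines 10–12 try the $\kappa$ candidate anchors.

The *plain variant* has one more rule inside Trim: whenever an unobserved vertex has exactly one child in $\mathbf M$, that child is removed.

**Theorem 6.** *FindCoherent is sound and complete: every returned set is a coherent cluster in $\mathbf R$, and every coherent cluster in $\mathbf R$ is contained in a returned set. It runs in $O(\kappa nm)$ time. Consequently:*

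1. *A largest coherent cluster in $\mathbf R$ can be found in $O(\kappa nm)$ time, and the exact set of maximal ones in $O(\kappa nm+\kappa^2n)$ time.*
2. *For any $\lambda\ge 1$, the coherent clusters in $\mathbf R$ of size at least $\lambda$ can be listed without repetition, with delay $O(\kappa n^2m)$.*

*The plain variant has the same guarantees for plain coherent clusters.*

For bounded in-degree, the bounds in the two items are $O(n^2m)$ and $O(n^3m)$. Clusters with small anchors can be handled without any bound on the in-degree.

**Corollary 7.** *For fixed $a\ge1$, one can compute in $O(n^{a+1}m)$ time a list of coherent clusters in $\mathbf R$ such that every coherent cluster in $\mathbf R$ with an anchor of size at most $a$ is contained in a member. For $a=1$, this covers all transit clusters and all coherent clusters that are not plain.*

In this sense, confounding across the boundary makes a coherent cluster easier to find. The proofs are given in Appendix B.

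### 3.3 Detecting Identification Invariant Clusters

We call a coherent cluster *certified* if it is plain, c-coherent or c-isolated. These are the three sufficient conditions of Nykänen et al. (2026), and the last two are recalled in Appendix C. Tabell et al. (2026) list the conduits and then keep the certified ones. The next theorem, also proved in Appendix C, removes the restriction to conduits.

**Theorem 8.** *In $O(\kappa nm+n^3m)$ time one can compute at most $\kappa+|\mathbf V|$ coherent clusters in $\mathbf R$, all universally identification invariant, such that every certified cluster in $\mathbf R$ is contained in one of them. Covering only the certified clusters that are not plain takes $O(n^3m)$ time in every graph.*

### 3.4 Optimality

Corollary 5 shows that the output can be exponential in $\Delta$. The same cost is incurred when we ask only whether any reduction is possible. The *strong exponential time hypothesis* (SETH; Impagliazzo and Paturi, 2001) states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be solved in $O((2-\varepsilon)^\nu)$ time.

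**Theorem 9.** *Deciding whether $\mathbf R$ contains a coherent cluster of size at least two is NP-complete. Under SETH, it cannot be decided in $(2-\varepsilon)^\Delta n^{O(1)}$ time for any $\varepsilon>0$. Both claims hold even if $\mathbf U=\emptyset$ and every directed path has at most two edges.*

The proof is in Appendix D. All clusters in these graphs are plain, so the theorem also applies to certified clusters. Unless P = NP, every subclass of coherent clusters that can be listed in polynomial time therefore offers no reduction in some graph where a certified reduction exists.

## 4. Demonstrations

We compare coherent clusters with the two earlier classes on a family of graphs and on an applied example. Both comparisons are analytic.

### 4.1 Graphs Without Conduits

For $h\ge3$, the *butterfly graph* has the vertices $(\ell,x)$ with $0\le\ell\le h$ and $x\in\{0,1\}^h$. It has an edge $(\ell-1,x)\to(\ell,x')$ whenever $x$ and $x'$ agree outside coordinate $\ell$. Thus $\Delta=2$. Let $\mathbf U=\emptyset$, and let $\mathbf R$ consist of the layers $1,\dots,h-1$.

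**Proposition 10.** *The set $\mathbf R$ is a plain coherent cluster, but it contains no conduit and no transit cluster of size at least two.*

*Proof.* There is at most one directed path between any two vertices, and exactly one from each vertex of layer $0$ to each vertex of layer $h$. Hence $\mathbf R$ is coherent.

We claim that a conduit or transit cluster $\mathbf T\subseteq\mathbf R$ lies in $\mathrm{De}(P)\cap\mathrm{An}(C)$ for some vertices $P$ and $C$, and hence on one directed path.

A conduit in $\mathbf R$ must have the form $\mathrm{De}(\mathbf Z)\cap\mathrm{An}(\mathbf W)$, because the other two forms meet a protected layer. Two vertices with a common parent have the same parents, and two vertices with a common child have the same children. So $\mathbf Z$ is a singleton or the set of children of one vertex, and $\mathbf W$ is a singleton or the set of parents of one vertex. This proves the claim for conduits.

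For a transit cluster, take any parent $P$ and any child $C$. Each member is a descendant of a receiver and an ancestor of an emitter. All receivers are children of $P$ and all emitters are parents of $C$, which proves the claim.

Now suppose that $|\mathbf T|\ge2$, and let $\gamma$ be the path from the first member $T_1$ to the last member $T_2$. By uniqueness of paths, $T_2$ has a parent $P'$ outside $\gamma$, and $P'$ has no other child on $\gamma$. Likewise, $T_1$ has a child $C'$ outside $\gamma$ with no other parent on $\gamma$. A passage from $P'$ to $C'$ would lead from $T_2$ to $T_1$, so $\mathbf T$ is not coherent. ∎

FindCoherent returns $\mathbf R$, and clustering it reduces the number of vertices from $(h+1)2^h$ to $2^{h+1}+1$.

### 4.2 The Insurance Claim Costs Model

Tabell et al. (2026, Section 4.3) study a graph with 19 observed variables. They protect Socioeconomic Status, Risk Aversion and the two cost variables, and they cluster a conduit of 13 vertices. Here $|\mathbf R|=15$ and $\kappa=48$.

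Consider the in-anchor consisting of Accident Severity and Car Ruggedness, the parents of Other Car Cost. Every conflict of $\mathbf R$ is formed by Socioeconomic Status and Risk Aversion, which are both parents and children of $\mathbf R$. Both reach the anchor through Car Model, so line 6 removes Age, their only parent in $\mathbf R$. The remaining 14 vertices are coherent, since all three parents reach the anchor and each anchor vertex reaches both costs. The cluster is also plain, and hence universally identification invariant.

This cluster is not a conduit. It contains Car Model but not its ancestor Age, so it is not of the form $\mathrm{An}(\mathbf W)$. It also contains the parentless vertex Mileage. In the other two forms this forces $\mathbf Z=\{\text{Mileage}\}$, but Car Model is not a descendant of Mileage.

## 5. Conclusion

Coherence has enough structure to be searched directly. Once an anchor is fixed, there is at most one maximal cluster with that anchor, and every conflict has a resolution that preserves it. The resulting algorithm is polynomial for bounded in-degree and for Bayesian networks given by their full tables. Its dependence on the in-degree is optimal under SETH.

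Our guarantees concern the clusters of the given graph. Clustering can raise the in-degree, so a later search in the clustered graph may cost more. We have not addressed the optimal selection of several disjoint clusters or measured running times empirically. In graphs of large in-degree, conduits and Corollary 7 remain polynomial-time alternatives.

## Appendix A. Number of Maximal Coherent Clusters

**Lemma 11.** *Let $\mathbf T\subseteq\mathbf M\subseteq\mathbf V$, where $\mathbf T$ is coherent.*

1. *If a parent $P$ of $\mathbf M$ reaches $\mathbf T$ within $\mathbf M$, then there is a passage through $\mathbf M$ from $P$ to every child of $\mathbf T$.*
2. *If a child $C$ of $\mathbf M$ is reached from $\mathbf T$ within $\mathbf M$, then there is a passage through $\mathbf M$ from every parent of $\mathbf T$ to $C$.*

*Proof.* For the first claim, take a path from $P$ to $\mathbf T$ within $\mathbf M$. Let $Q$ be the vertex just before its first vertex in $\mathbf T$. If $Q=P$, then $Q$ is a parent of $\mathbf T$ by (∗). Otherwise $Q\in\mathbf M\setminus\mathbf T$ is observed, so it is again a parent of $\mathbf T$. Follow the path to $Q$ and continue along a passage through $\mathbf T$ to the desired child.

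For the second claim, take a path from $\mathbf T$ to $C$ within $\mathbf M$. Its first vertex $Q$ outside $\mathbf T$ is a child of $\mathbf T$. Follow a passage through $\mathbf T$ from the given parent to $Q$, and continue along the path to $C$.

In both cases the resulting directed walk is a path, because $\mathcal G$ is acyclic. ∎

**Proof of Theorem 4.** Let $\mathbf M=\mathbf T_1\cup\mathbf T_2$. By (∗), each parent of $\mathbf M$ is a parent of $\mathbf T_1$ or $\mathbf T_2$, and the same holds for children. Hence a common anchor $\mathbf H$ of either type is an anchor of $\mathbf M$ of that type.

Let $P$ be a parent of $\mathbf M$ and of $\mathbf T_i$, and let $C$ be a child of $\mathbf M$ and of $\mathbf T_j$. If $\mathbf H$ is an in-anchor, then $P$ reaches $\mathbf H\subseteq\mathbf T_j$ within $\mathbf M$, and Lemma 11(1) applied to $\mathbf T_j$ gives a passage from $P$ to $C$. If $\mathbf H$ is an out-anchor, then $C$ is reached from $\mathbf H\subseteq\mathbf T_i$ within $\mathbf M$, and Lemma 11(2) applied to $\mathbf T_i$ gives the passage. ∎

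**Proof of Corollary 5.** By Lemma 3, a coherent cluster in $\mathbf R$ has either the out-anchor $\emptyset$ or a non-empty in-anchor contained in $\mathrm{Pa}^*(C)\cap\mathbf R$ for some $C\in\mathbf V$. There are at most $\kappa$ such anchors. By Theorem 4, two maximal clusters with a common anchor of the same type coincide.

For the lower bound, take vertices $P_i$ and $C_i$ for $1\le i\le\Delta+1$, and a path $P_i\to M_{ij}\to C_j$ for each $i\ne j$. Let $\mathbf R$ consist of the vertices $M_{ij}$. The coherent clusters in $\mathbf R$ are exactly the sets $\{M_{ij}:i\in I,\ j\in J\}$ with $I$ and $J$ disjoint and non-empty. Such a set is maximal when $I$ and $J$ are complementary. This gives $2^{\Delta+1}-2$ maximal clusters on $(\Delta+1)(\Delta+2)$ vertices.

In a disjoint union of copies of this graph, no coherent cluster in $\mathbf R$ meets two copies. The counts therefore add up. ∎

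## Appendix B. Proof of Theorem 6 and Corollary 7

**Proof of Theorem 6.**

*Soundness.* Each iteration of Trim removes at least one vertex. The loop ends only when $\mathbf M$ has no conflict, so a non-empty output is coherent. In the plain variant, the output also has no unobserved parent.

*Completeness.* Let $\mathbf T\subseteq\mathbf R$ be coherent, with $\mathbf H$ as an anchor of the type passed to Trim. We show that $\mathbf T\subseteq\mathbf M$ holds throughout. Suppose that it holds when the conflict $(P,C)$ is selected. By (∗), line 6 removes a member of $\mathbf T$ only if $C$ is a child of $\mathbf T$, and line 7 does so only if $P$ is a parent of $\mathbf T$. There are four cases.

- *In-anchor, and $P$ reaches $\mathbf H$ within $\mathbf M$.* If $C$ were a child of $\mathbf T$, Lemma 11(1) would give a passage through $\mathbf M$ from $P$ to $C$, contradicting the conflict. So line 6 preserves $\mathbf T$.
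- *In-anchor, and $P$ does not reach $\mathbf H$ within $\mathbf M$.* Then $P$ is not a parent of $\mathbf T$ by Definition 2, so line 7 preserves $\mathbf T$.
- *Out-anchor, and $\mathbf H$ reaches $C$ within $\mathbf M$.* If $P$ were a parent of $\mathbf T$, Lemma 11(2) would give a passage through $\mathbf M$ from $P$ to $C$. So line 7 preserves $\mathbf T$.
- *Out-anchor, and $\mathbf H$ does not reach $C$ within $\mathbf M$.* Then $C$ is not a child of $\mathbf T$ by Definition 2, so line 6 preserves $\mathbf T$.

By (∗), the additional rule of the plain variant removes no member of a plain $\mathbf T\subseteq\mathbf M$. By Lemma 3, lines 10–12 try an anchor of every coherent cluster in $\mathbf R$.

*Running time.* We show that one call of Trim takes $O(nm)$ time. Reachability is maintained under deletions in the manner of Italiano (1988).

Call a pair $(A,B)$ *active* if $B\in\mathbf M$ and $A$ reaches $B$ within $\mathbf M$. Let $c(A,B)$ be the number of parents $B'$ of $B$ for which $(A,B')$ is active. Then:

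- there is a passage through $\mathbf M$ from $A$ to $B$ if and only if $c(A,B)>0$;
- $A$ reaches $B$ within $\mathbf M$ if and only if $A\to B$ is an edge or $c(A,B)>0$.

These relations determine all values in topological order, so they can be initialized in $O(nm)$ time. A pair $(A,B)$ becomes inactive when $B$ is removed, or when $c(A,B)$ drops to zero and $A\to B$ is not an edge. We then decrement $c(A,B'')$ for each child $B''$ of $B$. Each pair becomes inactive at most once, so all updates together take $O(nm)$ time.

We also store the number of parents and children that each vertex has in $\mathbf M$. Since $\mathbf M$ only shrinks, each vertex becomes a parent of $\mathbf M$ at most once and a child of $\mathbf M$ at most once. A pair $(P,C)$ is a conflict exactly when $P$ is a parent, $C$ is a child and $c(P,C)=0$. We put each pair in a queue initially and whenever one of these three conditions becomes true, and we test it when it leaves the queue. A resolved conflict never returns, so no conflict is missed. There are $O(n^2)$ queue operations.

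Finally, there are at most $n$ iterations, and the test on line 4 or 5 takes $O(n)$ time. The total is $O(nm)$ per call and $O(\kappa nm)$ for FindCoherent.

*Maximal clusters.* By soundness and completeness, the maximal coherent clusters are the inclusion-maximal members of the returned list. Comparing all pairs of members takes $O(\kappa^2n)$ time.

*Enumeration.* We use standard backtracking with an extension test (Read and Tarjan, 1975). Write $\mathbf R=\{V_1,\dots,V_p\}$. A node at depth $t$ of a binary search tree is a set $\mathbf I\subseteq\{V_1,\dots,V_t\}$. It is *feasible* if some coherent $\mathbf T\subseteq\mathbf R$ with $|\mathbf T|\ge\lambda$ satisfies $\mathbf T\cap\{V_1,\dots,V_t\}=\mathbf I$. This holds exactly when FindCoherent, restricted to $\mathbf I\cup\{V_{t+1},\dots,V_p\}$, returns a superset of $\mathbf I$ of size at least $\lambda$.

A depth-first search that enters only feasible nodes outputs each desired cluster once, at a leaf. It makes $O(n)$ tests before the first output, between consecutive outputs and after the last. ∎

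**Proof of Corollary 7.** Run Trim with both types for every $\mathbf H\subseteq\mathbf R$ of size at most $a$. The preceding proof gives the covering property and the running time.

An unobserved parent of a coherent cluster has exactly one child in it, and this child forms an out-anchor by Lemma 3. A receiver of a transit cluster is a child of every parent of the cluster, so it forms an in-anchor. A transit cluster without receivers has the in-anchor $\emptyset$. ∎

## Appendix C. Universal Identification Invariance

Call $S\in\mathbf T$ an *entry* of $\mathbf T$ if every parent of $\mathbf T$ is a parent of $S$. A coherent cluster $\mathbf T$ is:

- *c-coherent* if it has an entry $S$ such that, for each child $C$, there is a directed path $S\to T_1\to\dots\to T_r\to C$ with $r\ge0$ for which $\{S,T_1,\dots,T_r\}$ is a c-connected subset of $\mathbf T$;
- *c-isolated* if it has an entry and there is no bidirected path from $\mathbf T$ to $\mathrm{De}^*(\mathbf T)$.

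Coherent clusters that are plain, c-coherent or c-isolated are universally identification invariant (Nykänen et al., 2026, Theorems 19, 21 and 23).

We cannot simply test candidates for these conditions, because c-coherence is NP-hard to verify. To see this, take a CNF formula and a vertex for each literal and each clause. Let directed paths lead from $S$ through one literal of each variable in turn, then through all clauses, and finally to $C$. Add an edge $P\to S$. Add bidirected edges from $S$ to $C$ and to every literal, and from every clause to its literals. The set of all observed vertices except $P$ and $C$ is coherent, and it is neither plain nor c-isolated. It is c-coherent exactly when the formula is satisfiable.

We therefore use a relaxation that can be tested efficiently.

**Definition 12 (Guard).** A vertex $S\in\mathbf T$ *guards* $\mathbf T$ if:

- **(G1)** $S$ is an entry of $\mathbf T$;
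- **(G2)** $S$ reaches every child of $\mathbf T$ within $\mathbf T$;
- **(G3)** every child $C$ of $\mathbf T$ in the c-component of $S$ has a *support* in $\mathbf T$, that is, a c-connected set $\mathbf F$ with $S\in\mathbf F\subseteq\mathbf T$ whose members all reach $C$ within $\mathbf F$.

**Lemma 13.** *Every certified cluster that is not plain has a guard. Every cluster with a guard is coherent and universally identification invariant.*

*Proof.* In a c-coherent cluster, the paths of the definition give (G2), and their vertex sets without $C$ are supports. Now let $\mathbf T$ be c-isolated with entry $S$, and not plain. An unobserved parent of $\mathbf T$ has $S$ as its only child in $\mathbf T$, so Lemma 3 gives (G2). Condition (G3) is vacuous by c-isolation.

Conversely, let $S$ guard $\mathbf T$. Coherence follows from (G1) and (G2). Identifiability in the clustered graph $\mathcal G'$ implies identifiability in $\mathcal G$ (Anand et al., 2023). For the other direction we lift hedges from $\mathcal G'$ to $\mathcal G$, which is the approach of Nykänen et al. (2026).

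Fix $\mathbf X,\mathbf Y\subseteq\mathbf V\setminus\mathbf T$. Let $\mathbf D$ be the set of observed vertices with a directed path to $\mathbf Y$, possibly of length zero, that avoids $\mathbf X$. The effect $p(\mathbf y\mid\mathrm{do}(\mathbf x))$ is nonidentifiable if and only if there is a *hedge* (Shpitser and Pearl, 2006; Shpitser, 2023, Proposition 1). In terms of vertex sets, a hedge is a pair of non-empty c-connected sets $\mathbf A\subset\mathbf B$ such that $\mathbf A\subseteq\mathbf D$, $\mathbf B\cap\mathbf X\ne\emptyset$, and every vertex of $\mathbf B$ has a directed path inside $\mathbf B$ to $\mathbf A$.

Let $(\mathbf A,\mathbf B)$ be a hedge in $\mathcal G'$, and let $\mathbf D'$ be the counterpart of $\mathbf D$ in $\mathcal G'$. Let $\varphi$ replace the cluster vertex $T$ by $S$ and fix all other vertices. By coherence, $\mathbf D'\setminus\{T\}\subseteq\mathbf D$. If $T\in\mathbf D'$, then $T$ has a child in $\mathbf D'$, so $S\in\mathbf D$ by (G2). Hence $\varphi(\mathbf A)\subseteq\mathbf D$.

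By (G1), every directed edge into $T$ and every bidirected edge at $T$ has a counterpart at $S$. In particular, $\varphi(\mathbf A)$ and $\varphi(\mathbf B)$ are c-connected in $\mathcal G$. There are three cases.

- If $T\notin\mathbf B$, then $(\mathbf A,\mathbf B)$ is a hedge in $\mathcal G$.
- If $T\in\mathbf A$, stop each directed path to $\mathbf A$ at its first vertex in $\mathbf A$. Then $T$ can occur only as the last vertex of a path, so $(\varphi(\mathbf A),\varphi(\mathbf B))$ is a hedge in $\mathcal G$.
- If $T\in\mathbf B\setminus\mathbf A$, choose a directed path inside $\mathbf B$ from $T$ to $\mathbf A$, and let $C$ be its second vertex. Both $S$ and $C$ lie in the c-connected set $\varphi(\mathbf B)$, so $C$ has a support $\mathbf F$. The set $\varphi(\mathbf B)\cup\mathbf F$ is c-connected. Each member of $\mathbf F$ reaches $C$ within $\mathbf F$, and the chosen path continues from $C$ to $\mathbf A$. For any other vertex, its path to $\mathbf A$ either avoids $T$ or gives a path to $S\in\mathbf F$. So $(\mathbf A,\varphi(\mathbf B)\cup\mathbf F)$ is a hedge in $\mathcal G$. ∎

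**Proof of Theorem 8.** The plain variant of FindCoherent covers the plain coherent clusters with at most $\kappa$ plain coherent clusters, in $O(\kappa nm)$ time. By Lemma 13, it remains to compute, for each $S\in\mathbf R$, the largest cluster in $\mathbf R$ guarded by $S$, if there is one.

Start with $\mathbf M=\mathbf R$, and apply the following rules one at a time while $S\in\mathbf M$:

- If a parent $P$ of $\mathbf M$ is not a parent of $S$, remove $\mathrm{Ch}^*(P)$.
- If a child $C$ of $\mathbf M$ violates (G2) or (G3) for $\mathbf M$, remove $\mathrm{Pa}^*(C)$.

Suppose that $S$ guards $\mathbf T\subseteq\mathbf M$. In the first rule, $P$ is not a parent of $\mathbf T$ by (G1). In the second, $C$ is not a child of $\mathbf T$, since paths and supports in $\mathbf T$ also lie in $\mathbf M$. By (∗), neither rule removes a member of $\mathbf T$. So if $S$ is removed, it guards no cluster in $\mathbf R$. Otherwise it guards the final $\mathbf M$, which contains every cluster in $\mathbf R$ that $S$ guards.

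There are at most $n$ rule applications, and each check of (G1) and (G2) takes $O(m)$ time. To check (G3) for $C$, we use the alternation familiar from the identification algorithm. Start with $\mathbf F_C=\mathbf M$. In each pass, delete the vertices that do not reach $C$ within $\mathbf F_C$, and then those with no bidirected path to $S$ inside $\mathbf F_C$. Every support survives each pass. If a pass changes nothing and $S\in\mathbf F_C$, then $\mathbf F_C$ is itself a support.

After $\mathbf M$ shrinks, we resume from $\mathbf F_C\cap\mathbf M$. A pass takes $O(m)$ time, and it either shrinks $\mathbf F_C$ or ends the current check. Hence there are $O(n)$ passes for each pair $(S,C)$, and the total time is $O(n^3m)$. ∎

## Appendix D. Proof of Theorem 9

The problem is in NP because coherence can be checked by graph searches.

Fix $k\ge3$, and take a CNF formula with variables $x_1,\dots,x_\nu$ and $\mu$ distinct clauses of at most $k$ literals. We may assume that no clause mentions a variable twice. We may also assume that the all-false assignment does not satisfy the formula, since this can be checked directly.

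*Construction.* The graph has a top, a middle and a bottom layer. Edges lead only from one layer to the next, $\mathbf U=\emptyset$, and $\mathbf R$ is the middle layer. A middle vertex *joins* each of its parents to each of its children. Thus a cluster $\mathbf T\subseteq\mathbf R$ is coherent exactly when each parent of $\mathbf T$ is joined to each child of $\mathbf T$ by a member of $\mathbf T$.

The top layer contains $Q,P_1,\dots,P_\nu$. The bottom layer contains $D_1,\dots,D_\mu$, and a vertex $C_{ij}$ whenever $\neg x_i$ occurs in clause $j$. The *ordinary* middle vertices and their initial edges are as follows.

| Vertex | Present for | Parents | Children |
|---|---|---|---|
| $J_i$ | every $i$ | $P_i$ | $D_1,\dots,D_\mu$ |
| $Z_i,\ \bar Z_i$ | every $i$ | $Q,\ P_i$ | none |
| $L_{ij}$ | $x_i$ in clause $j$ | $Q,\ P_i$ | $D_j$ |
| $K_{ij},\ \bar K_{ij}$ | $\neg x_i$ in clause $j$ | $Q$ | $D_j,\ C_{ij}$ |
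| $W_{hij}$ | $\neg x_i$ in clause $j$, and $h\ne i$ | $Q,\ P_h$ | $C_{ij}$ |

The rest of the construction excludes small clusters that do not encode an assignment. Let $t$ be the number of ordinary vertices, and put $r=\lceil\log_2t\rceil+1$. Give the ordinary vertices distinct codes $s(V)\in\{0,1\}^r$ such that each barred vertex has the complement of the code of its unbarred partner. This is possible because there are at least $t$ complementary pairs of codes.

Add top vertices $A_{\ell,0}$ and $A_{\ell,1}$ for $1\le\ell\le r$. For each ordinary vertex $V$ and each $\ell$, add:

- a bottom vertex $B_{V,\ell}$;
- the edges $A_{\ell,s_\ell(V)}\to V\to B_{V,\ell}$;
- for every $i$, an edge into $B_{V,\ell}$ from whichever of $Z_i$ and $\bar Z_i$ has $\ell$-th bit $s_\ell(V)$.

Finally, add a middle vertex $O$. Its parents are all $A$-vertices, and its children are all $B$-vertices and all $D_j$.

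*A coherent cluster gives a satisfying assignment.* Let $\mathbf T\subseteq\mathbf R$ be coherent with $|\mathbf T|\ge2$.

First, $O\in\mathbf T$. This is clear unless $\mathbf T$ contains two ordinary vertices $V$ and $V'$. In that case, choose $\ell$ with $s_\ell(V)\ne s_\ell(V')$. Then $A_{\ell,s_\ell(V')}$ is a parent of $\mathbf T$, and $B_{V,\ell}$ is a child. Every ordinary parent of $B_{V,\ell}$ has $\ell$-th bit $s_\ell(V)$, so only $O$ joins this pair. It follows that all $B$-vertices and all $D_j$ are children of $\mathbf T$.

Second, $Q$ is a parent of $\mathbf T$. The cluster contains an ordinary vertex, and every ordinary vertex other than the $J_i$ is a child of $Q$. If $J_i\in\mathbf T$, then some member of $\mathbf T$ joins $P_i$ to $B_{Z_i,1}$. The parents of $B_{Z_i,1}$ are $O$ and $Z$-vertices, and $O$ is not a child of $P_i$. So this member is a $Z$-vertex, which is a child of $Q$.

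Now set $x_i$ to true exactly when $P_i$ is a parent of $\mathbf T$. For each clause $j$, some member of $\mathbf T$ joins $Q$ to $D_j$. If it is $L_{ij}$, then $P_i$ is a parent of $\mathbf T$, and the literal $x_i$ is true. Otherwise it is $K_{ij}$ or $\bar K_{ij}$, and $C_{ij}$ is a child of $\mathbf T$. No vertex of the graph joins $P_i$ to $C_{ij}$, so $P_i$ is not a parent of $\mathbf T$, and the literal $\neg x_i$ is true. Hence every clause is satisfied.

*A satisfying assignment gives a coherent cluster.* Let $I\neq\emptyset$ be the set of indices of the true variables. Let $\mathbf T$ consist of:

- the vertex $O$;
- all $J_i$, $Z_i$, $\bar Z_i$ and $L_{ij}$ with $i\in I$;
- all $K_{ij}$ and $\bar K_{ij}$ with $i\notin I$;
- all $W_{hij}$ with $h\in I$ and $i\notin I$.

The rows of the next table list all parents of $\mathbf T$, and the columns list all its children. Each entry names a member of $\mathbf T$ that joins the pair. The entries offering a choice between two partners use the fact that their codes are complementary.

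| | any $B$-vertex | $D_j$ | $C_{ij}$ with $i\notin I$ |
|---|---|---|---|
| any $A$-vertex | $O$ | $O$ | $K_{ij}$ or $\bar K_{ij}$ |
| $P_h$ with $h\in I$ | $Z_h$ or $\bar Z_h$ | $J_h$ | $W_{hij}$ |
| $Q$ | $Z_h$ or $\bar Z_h$, for any $h\in I$ | the $L$- or $K$-vertex of a true literal of clause $j$ | $K_{ij}$ |

Thus $\mathbf T$ is coherent, and $|\mathbf T|\ge2$.

*Size and in-degree.* Since $\mu\le(2\nu+1)^k$, the graph has $\nu^{O(k)}$ vertices and can be built in polynomial time. Taking $k=3$ proves NP-hardness.

A $B$-vertex has at most $\nu+2$ parents, each $C_{ij}$ has $\nu+1$, and each $D_j$ has at most $\nu+2k+1$. A middle vertex has at most $2r+2=O(k\log\nu)$ parents. Therefore $\Delta\le\nu+2k+1$ for all sufficiently large $\nu$.

An algorithm with running time $(2-\varepsilon)^\Delta n^{O(1)}$, where $0<\varepsilon<1$, would solve $k$-SAT in $(2-\varepsilon)^\nu\nu^{O(k)}=O((2-\varepsilon/2)^\nu)$ time for every fixed $k$. This contradicts SETH. ∎
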